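# Minimax Limits of Bias Compensation in Sensor Networks with Noisy Gaussian Input Data and Unknown Noise Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately $N\ge2$ nodes, with $T\ge2$ samples each, can estimate a vector of length $M\ge2$ from regressors corrupted by white noise when no noise variance is known. The data are real, Gaussian, and independent over time and space, and the parameters lie in fixed compact ranges. We measure the differences between the nodes' regressor covariances by a diversity index and consider all networks whose diversity is at least a sufficiently small level $\delta$. Any estimator that outputs fewer than $M$ candidate vectors has a worst-case mean-square deviation (MSD) bounded away from zero. With $M$ candidates, the minimax MSD of the best one has order $(1+n_e)^{-1/M}$, where $n_e=NT^2\delta^4/(1+T\delta^2)$. Near an individual identifiable network in the interior of the ranges, the minimax MSD of a single estimate has order $T^{-1/m}$, for an explicit integer $m\le M$. Every such $m$ occurs. For Toeplitz covariances and $M\ge3$, all results hold with $\lceil M/2\rceil$ in place of $M$.

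## I. Introduction

Noise in the regression data biases least-squares estimates, and cooperation between nodes does not average this bias away. Abdolee and Champagne [1] remove it with bias-compensated diffusion LMS strategies, and a recursive least-squares counterpart appears in [2]. The analysis in [1] takes the input noise variances as known. A separate recursion estimates them by neglecting the output noise. This leaves open how well any algorithm can do when neither variance is known.

For one node with Gaussian data, the parameter is not identifiable, although non-Gaussian regressors can restore identifiability [3], [4]. The loci of solutions compatible with a covariance matrix are the subject of the Frisch scheme [5]. It is also known that groups of data with different covariances can select a solution, both in errors-in-variables models with shared noise variances [6] and in simultaneous equations [7]. A network therefore has a source of information that a single node lacks. Each node, however, brings two more unknown variances.

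In this paper, we determine how much this information is worth. The answer depends on how many times, counted with multiplicity, the solution loci of different nodes can meet. We show that the maximum is exactly $M$, unless the loci coincide. For real, independent Gaussian data with parameters in fixed compact ranges, the contributions are:

a) a list estimator with $M$ candidates and MSD $O((1+n_e)^{-1/M})$, which uses only network averages and does not need to know the diversity;

b) examples showing that, at every sufficiently small diversity level, neither the number of candidates nor the dependence on $N$, $T$ and $\delta$ can be improved;

c) a classification of the possible ambiguities, and of the local rates $T^{-1},T^{-1/2},\dots,T^{-1/M}$ at identifiable interior networks;

d) the same results with $\lceil M/2\rceil$ in place of $M$ for Toeplitz covariances and $M\ge3$.

The lower bounds apply to a fusion center, and hence to every diffusion strategy.

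Several ingredients come from earlier work. Fractional rates under a singular information matrix are studied in general in [8], given the order of the singularity. Finding the worst order is a model-specific problem, solved for finite mixtures in [9]. Our pooling step is a split-sample instrumental-variable method [10], and the two regimes of $n_e$ parallel those of many weak instruments [11], [12]. List outputs are used in robust learning [13], and the reductions to testing are standard [14]. To our knowledge, the sharp list size, the exponent and the classification are new.

Section II states the problem. Section III describes the estimator and Section IV analyzes it. Section V gives the lower bounds, Section VI treats individual networks, and Section VII concludes.

*Notation:* Regressors are rows and other vectors are columns. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Arrays of moments are treated as Euclidean vectors. The all-ones vector is $\mathbb 1$. We write $f\asymp g$ if $cg\le f\le Cg$, where $c,C$ denote positive constants that may change between lines.

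## II. Problem Statement

At times $i=1,\dots,T$, node $k\in\{1,\dots,N\}$ observes
$$
z_{k,i}=u_{k,i}+n_{k,i},\qquad d_k(i)=u_{k,i}w^o+v_k(i), \tag{1}
$$
where $w^o\in\mathbb R^M$ and $N,T\ge2$. This is the model of [1] with real data.

**Assumption 1.** All $u_{k,i}$, $n_{k,i}$ and $v_k(i)$ are independent, zero-mean and Gaussian, with respective covariances $R_k$, $\sigma_{n,k}^2I$ and $\sigma_{v,k}^2$.

**Assumption 2.** The eigenvalues of $R_k$ lie in $[\lambda_-,\lambda_+]$. Also $\|w^o\|\in[w_-,w_+]$, $\sigma_{n,k}^2\in[s_-,s_+]$ and $\sigma_{v,k}^2\in[v_-,v_+]$. These are arbitrary known intervals in $(0,\infty)$ of positive length. The $R_k$ belong to a known space $\mathcal S$, which is either

- all symmetric matrices, in which case $M_*=M$, or
- all symmetric Toeplitz matrices, in which case $M_*=\lceil M/2\rceil$.

We assume $M_*\ge2$.

A *network* $\theta$ consists of $w^o$ and all $R_k,\sigma_{n,k}^2,\sigma_{v,k}^2$, none of which is known. Let $\Theta$ be the compact set of networks satisfying Assumption 2. A network is *interior* if all its interval constraints are strict. Except in Section VI, constants depend only on $M$, $\mathcal S$ and the four intervals.

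Let $\Sigma_k$ be the covariance of $(z_{k,i},d_k(i))$. It contains the blocks
$$
S_k=R_k+\sigma_{n,k}^2I,\qquad r_k=R_kw^o. \tag{2}
$$
For symmetric $D,R$ and a vector $w$, put
$$
\Delta(D;R,w)=\min_{\gamma\in\mathbb R}\|(D-\gamma R)K\|_F,\qquad K=[w,Rw,\dots,R^{M-1}w].
$$
With $\bar R=\frac1N\sum_kR_k$, the *diversity* of a network is defined by
$$
\delta(\theta)^2=\frac1N\sum_{k=1}^N\Delta(R_k;\bar R,w^o)^2. \tag{3}
$$
It vanishes exactly when every $R_k$ is a multiple of $\bar R$ on the Krylov subspace generated by $\bar R$ and $w^o$. Section VI-B shows that positive diversity is necessary for identifiability of an interior network.

An $L$-list estimator maps the data to a nonempty set $\mathcal L$ of at most $L$ vectors. Its best possible worst-case performance is
$$
\eta_L(\delta)=\inf_{\mathcal L}\ \sup_{\theta\in\Theta:\ \delta(\theta)\ge\delta}\mathbb E\,\operatorname{dist}(w^o,\mathcal L)^2 .
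$$
For $L=1$ this is the ordinary minimax MSD. We express the results through the effective sample size
$$
n_e(\delta)=\frac{NT^2\delta^4}{1+T\delta^2}, \tag{4}
$$
which increases with $\delta$.

## III. Bias-Compensated List Estimation

The relations (2) are linear in $(R_k,\sigma_{n,k}^2)$, so weighted averages of the nodes' moments satisfy relations of the same form. We learn the weights from one half of the data and apply them to the other half.

A *pooled model* is a tuple $\vartheta=(w;G_0,s_0,\dots,G_P,s_P)$ with $G_b\in\mathcal S$ and
$$
\|w\|\in[w_-,w_+],\qquad G_0\succeq\lambda_-I,\qquad \|G_b\|\le\lambda_+,\qquad |s_b|\le s_+ .
$$
Its moments are $h(\vartheta)=(G_b+s_bI,\ G_bw)_{b=0}^P$.

> **Algorithm 1: Pooled list estimator**
>
> 1. Node $k$ averages $(z_{k,i}^\top z_{k,i},\,z_{k,i}^\top d_k(i))$ over its first $\lfloor T/2\rfloor$ samples to obtain $\hat\mu_k'$, and over the remaining samples to obtain $\hat\mu_k''$.
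>
> 2. Let $\mathcal U\subseteq\mathbb R^N$ be spanned by $\mathbb 1$ and the coordinates of $k\mapsto\hat\mu_k'$. By Gram–Schmidt, form a basis $\omega_0=\mathbb 1,\omega_1,\dots,\omega_P$ of $\mathcal U$, orthonormal for $\langle f,g\rangle=\frac1N\sum_kf_kg_k$. Set $\hat h_b=\frac1N\sum_k\omega_{b,k}\hat\mu_k''$.
>
> 3. Put $e(\vartheta)=(NT)^{-1/2}+\|h(\vartheta)-\hat h\|$. Among lists of $M_*$ vectors of norm at most $w_+$, output a list $\hat{\mathcal L}$ minimizing
> $$\Psi(\mathcal L)=\max_\vartheta\frac{\operatorname{dist}(w(\vartheta),\mathcal L)^{M_*}}{e(\vartheta)}.$$

The extrema exist by continuity and compactness. Ties are broken lexicographically.

**Remark 1.** Here $P\le M^2+M$. The array $\hat h$ is a function of the network averages of pairwise products of the entries of $(1,\hat\mu_k',\hat\mu_k'')$. Thus the number of quantities to be averaged does not grow with $N$ or $T$. We make no claim that Step 3 has LMS complexity.

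## IV. Performance Analysis

### A. Geometry of the Compensation Path

Fix $R\in\mathcal S$ and $w$ in the ranges of Assumption 2. On the interval $\mathcal I=[-\lambda_+,\ \lambda_{\min}(R)-\lambda_-/2]$, define
$$
y(t)=(R-tI)^{-1}w,\qquad x(t)=Ry(t)=w+ty(t). \tag{5}
$$
The vector $x(t)$ is the bias-compensated solution when the input noise variance is overstated by $t$. The eigenvalues of $R-tI$ lie in $[\lambda_-/2,2\lambda_+]$. Hence $x$ and $y$ are bounded and Lipschitz on $\mathcal I$, and diagonalizing $R$ gives
$$
y(t')^\top Ry(t)\ge\frac{\lambda_-w_-^2}{4\lambda_+^2},\qquad t,t'\in\mathcal I. \tag{6}
$$

A node with regressor covariance $D$ is compatible with a candidate $x$ only if $D(x-w)$ is a multiple of $x$. For any $D\in\mathcal S$, we therefore consider
$$
\psi_D(t)=\operatorname{dist}\big(D(x(t)-w),\ \mathbb Rx(t)\big)=|t|\min_\gamma\|(D-\gamma R)y(t)\|. \tag{7}
$$

The main observation is that one value of $\gamma$ serves along the whole path. Let $(t^\circ,\gamma^\circ)$ be any minimizer of $\|(D-\gamma R)y(t)\|$ over $\mathcal I\times\mathbb R$. By symmetry of $D$ and $R$,
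$$
(\gamma-\gamma^\circ)\,y(t^\circ)^\top Ry(t)=y(t)^\top(D-\gamma^\circ R)y(t^\circ)-y(t^\circ)^\top(D-\gamma R)y(t).
$$
Minimality and (6) give $|\gamma-\gamma^\circ|\le C\|(D-\gamma R)y(t)\|$ for all $t\in\mathcal I$ and all $\gamma$. The triangle inequality then yields
$$
\psi_D(t)\ge c\,|t|\,\|(D-\gamma^\circ R)y(t)\|,\qquad t\in\mathcal I. \tag{8}
$$

Next we clear denominators. Write $\Delta=\Delta(D;R,w)$ and suppose $\Delta>0$. Symmetric Toeplitz matrices commute with coordinate reversal, so they preserve the subspaces of even and odd vectors. In either case of Assumption 2, therefore, $\mathbb R^M$ is an orthogonal sum of at most two subspaces, each of dimension at most $M_*$ and invariant under $\mathcal S$.

Choose such a subspace $V$ on which the component of $(D-\gamma^\circ R)K$ has Frobenius norm at least $\Delta/\sqrt2$. Let $q=\dim V$, let $R_V$ be the restriction of $R$, and let $w_V$ be the projection of $w$. The vector polynomial
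$$
F(t)=t\,(D-\gamma^\circ R)\operatorname{adj}(tI-R_V)\,w_V
$$
has degree at most $q$. By (8), $\|F(t)\|\le C\psi_D(t)$ on $\mathcal I$. If $\det(tI-R_V)=t^q+c_1t^{q-1}+\dots+c_q$, then
$$
\operatorname{adj}(tI-R_V)=\sum_{l=0}^{q-1}t^{q-1-l}\big(R_V^l+c_1R_V^{l-1}+\dots+c_lI\big).
$$
The $c_l$ are bounded. By induction on $l$, each $(D-\gamma^\circ R)R^lw_V$ with $l<q$ is a linear combination of the coefficients of $F$ with bounded weights. The Cayley–Hamilton theorem extends this to $l<M$. Some coefficient of $F$ therefore has norm at least $c\Delta$.

Rescaling one coordinate of $F$, we obtain a real polynomial $f$ with
$$
f(0)=0,\qquad \deg f\le M_*,\qquad |f(t)|\le\psi_D(t)\ \text{ on }\mathcal I, \tag{9}
$$
and with a coefficient of magnitude at least $c\Delta$.

Factor $f(t)=f_0\prod_j(t-\rho_j)$ over $\mathbb C$. The coefficient bound gives $|f_0|\prod_j(1+|\rho_j|)\ge c\Delta$. Let $t_j$ be the point of $\mathcal I$ nearest to $\rho_j$. For $t\in\mathcal I$,
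$$
\frac{|t-\rho_j|}{1+|\rho_j|}\ge c\,|t-t_j|.
$$
Indeed, if $|\rho_j|\le2\lambda_++1$, this follows from $|t-\rho_j|\ge|t-t_j|$. Otherwise the left side is at least $1/2$ and $|t-t_j|$ is bounded. Multiplying over the at most $M_*$ roots gives
$$
\psi_D(t)\ge c\,\Delta\,\min_j|t-t_j|^{M_*},\qquad t\in\mathcal I. \tag{10}
$$

### B. Models with Nearby Moments

Let $\vartheta,\vartheta'$ be pooled models and put $\varepsilon=\|h(\vartheta')-h(\vartheta)\|$. Use the path (5) with $R=G_0$ and $w=w(\vartheta)$. Set $\tau_b=s_b'-s_b$ and $t=\tau_0$. Comparing moments gives
$$
\|G_b'-(G_b-\tau_bI)\|\le\varepsilon,\qquad \|(G_b-\tau_bI)w'-G_bw\|\le C\varepsilon .
$$
Suppose $\varepsilon\le\lambda_-/2$. For $b=0$, the first inequality implies $t\in\mathcal I$, and the second can be solved for $w'$. Substituting the result into the second inequality for general $b$ gives
$$
t\in\mathcal I,\qquad\|w'-x(t)\|\le C\varepsilon,\qquad\psi_{G_b}(t)\le C\varepsilon\quad\text{for all }b. \tag{11}
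$$

Define $\hat\delta(\vartheta)^2=\sum_b\Delta(G_b;G_0,w)^2$, and suppose it is positive. Apply (10) to the $G_b$ with the largest $\Delta$, and form the list $\mathcal L_\vartheta=\{x(t_j)\}$. Both $\varepsilon$ and $\hat\delta$ are bounded above, so (10) and (11) imply
$$
\operatorname{dist}(w',\mathcal L_\vartheta)^{M_*}\le C\,\frac{\|h(\vartheta')-h(\vartheta)\|}{\hat\delta(\vartheta)}\qquad\text{for every }\vartheta'. \tag{12}
$$
For $\varepsilon>\lambda_-/2$, the same inequality holds by boundedness. It remains valid after projecting the list onto the ball of radius $w_+$.

### C. Mean-Square Performance

The true network defines a pooled model $\vartheta^o$ with $w=w^o$ and
$$
G_b=\frac1N\sum_k\omega_{b,k}R_k,\qquad s_b=\frac1N\sum_k\omega_{b,k}\sigma_{n,k}^2 .
$$
It meets the constraints because $G_0=\bar R$ and $\frac1N\sum_k|\omega_{b,k}|\le1$. Write $e_o=e(\vartheta^o)$, $\hat\delta=\hat\delta(\vartheta^o)$ and $\delta=\delta(\theta)$. We may assume $\delta>0$, since the loss is always at most $4w_+^2$.

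Because $e\ge(NT)^{-1/2}$, every pooled model satisfies
$$
\|h(\vartheta)-h(\vartheta^o)\|\le e(\vartheta)+e_o\le2\sqrt{NT}\,e_o\,e(\vartheta).
$$
If $\hat\delta>0$, then (12) gives $\Psi(\hat{\mathcal L})\le\Psi(\mathcal L_{\vartheta^o})\le C\sqrt{NT}\,e_o/\hat\delta$. Consequently,
$$
\operatorname{dist}(w^o,\hat{\mathcal L})^{M_*}\le C\sqrt{NT}\,e_o^2/\hat\delta. \tag{13}
$$

Both $\hat\mu_k'$ and $\hat\mu_k''$ are unbiased for $\mu_k=(S_k,r_k)$, with mean-square error at most $C/T$. Independence of the nodes and of the two halves gives
$$
\mathbb E[e_o^2\mid\hat\mu_1',\dots,\hat\mu_N']\le\frac C{NT}. \tag{14}
$$

It remains to show that pooling retains enough diversity. Form $K$ from $(\bar R,w^o)$. Let $\Lambda(D)$ be the component of $DK$ orthogonal to $\bar RK$ in the Frobenius inner product. The map $\Lambda$ is linear, and $\|\Lambda(D)\|_F=\Delta(D;\bar R,w^o)$. By (2), $\Lambda_k:=\Lambda(R_k)$ equals $\Gamma\mu_k$ for the bounded linear map
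$$
\Gamma(S,r)=\Lambda\Big(S-\frac{w^{o\top}(Sw^o-r)}{\|w^o\|^2}I\Big).
$$
Put $\hat\Lambda_k=\Gamma\hat\mu_k'$. Extend $\langle\cdot,\cdot\rangle$ to matrix-valued sequences by summing over entries, and denote its norm by $\|\cdot\|_N$.

The sequence $\boldsymbol\Lambda=(\Lambda_k)$ has norm $\delta$, and its entrywise projection onto $\mathcal U$ has norm $\hat\delta$. Every entry of $\hat{\boldsymbol\Lambda}=(\hat\Lambda_k)$ lies in $\mathcal U$. Thus
$$
\langle\boldsymbol\Lambda,\hat{\boldsymbol\Lambda}\rangle\le\hat\delta\,\|\hat{\boldsymbol\Lambda}\|_N .
$$
The left side has mean $\delta^2$ and variance at most $C\delta^2/(NT)$. Let $\mathcal E$ be the event that it is at least $\delta^2/2$. Chebyshev's inequality gives
$$
\Pr(\mathcal E^c)\le\frac C{NT\delta^2}\le\frac C{n_e}.
$$
On $\mathcal E$ we have $1/\hat\delta\le2\|\hat{\boldsymbol\Lambda}\|_N/\delta^2$. Moreover, $\mathbb E\|\hat{\boldsymbol\Lambda}\|_N^2\le\delta^2+C/T$. Both $\mathcal E$ and $\hat\delta$ depend only on the first halves, so (13) and (14) give
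$$
\mathbb E\big[1_{\mathcal E}\operatorname{dist}(w^o,\hat{\mathcal L})^{M_*}\big]\le C\sqrt{\frac{\delta^2+1/T}{NT\delta^4}}=Cn_e^{-1/2}.
$$
Since $M_*\ge2$, Jensen's inequality bounds the MSD by $Cn_e^{-1/M_*}+C/n_e$. Together with boundedness of the loss, this proves the following result.

**Theorem 1.** *Under Assumptions 1 and 2, for all $N,T\ge2$ and $\theta\in\Theta$, the $M_*$ candidates of Algorithm 1 satisfy*
$$
\mathbb E\operatorname{dist}(w^o,\hat{\mathcal L})^2\le C\big(1+n_e(\delta(\theta))\big)^{-1/M_*}.
$$

**Remark 2.** Gaussianity entered only through the $C/T$ bound on the sample moments. Theorem 1 therefore holds for non-Gaussian data with uniformly bounded fourth moments, with $C$ also depending on that bound.

## V. Lower Bounds

### A. Construction of the Networks

We construct networks whose nodes differ only in the power of one regressor component, along $\mathbb 1$.

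Choose $R\in\mathcal S$ with spectrum in $(\lambda_-,\lambda_+)$ such that
$$
\mathbb 1=\sum_{j=1}^{M_*}p_je_j,\qquad p_j>0,
$$
where the $e_j$ are orthonormal eigenvectors of $R$ with eigenvalues $\lambda_1<\dots<\lambda_{M_*}$. In the unrestricted case a diagonal matrix suffices.

In the Toeplitz case, take a tridiagonal matrix with a small nonzero off-diagonal entry. Its eigenvalues are distinct, with eigenvectors $(\sin\frac{jl\pi}{M+1})_{j=1}^M$ for $l=1,\dots,M$. The entries of the $l$th vector sum to $\cot\frac{l\pi}{2M+2}>0$ for odd $l$ and to zero for even $l$, as required.

Let $Q$ be a monic polynomial with $1\le\deg Q\le M_*$ and all roots in $[0,t_*]$, where $0<t_*<\lambda_-$ is fixed below. Put $\chi(t)=\prod_j(\lambda_j-t)$. Partial fractions give
$$
\frac{Q(t)}{\chi(t)}=\text{const}+\sum_j\frac{b_j}{\lambda_j-t},\qquad b_j=\frac{Q(\lambda_j)}{\prod_{l\ne j}(\lambda_l-\lambda_j)} .
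$$
The $b_j$ are nonzero and alternate in sign. Define
$$
r=\beta\sum_j\frac{b_j}{p_j}e_j,\qquad x(t)=(R-tI)^{-1}r,
$$
where $\beta>0$ makes $\|x(0)\|$ the midpoint of $[w_-,w_+]$. Then
$$
\varphi(t):=\mathbb 1^\top x(t)=\beta\,\frac{Q(t)}{\chi(t)}+\text{const}. \tag{15}
$$

Pair the nodes and give the members of each pair opposite signs $\xi_k=\pm1$. An unpaired node gets $\xi_k=0$. Let $\bar s,\bar v$ be the midpoints of the two variance intervals. For $t\in[0,t_*]$, define the network $\theta_t$ by
$$
\begin{aligned}
w^o&=x(t),& R_k&=R-tI+\xi_ka\,\mathbb 1\mathbb 1^\top,\\
\sigma_{n,k}^2&=\bar s+t,&\qquad \sigma_{v,k}^2&=\bar v-r^\top(x(t)-x(0)).
\end{aligned} \tag{16}
$$
We have $x(t)=(I-tR^{-1})^{-1}x(0)$ and $r=Rx(0)$, with $\|x(0)\|$ fixed. We can therefore choose $t_*,a_*>0$, independently of $Q$, so that all these networks are interior for $0<a\le a_*$.

The Krylov subspace of $\bar R=R-tI$ and $x(t)$ is the span of $e_1,\dots,e_{M_*}$. On it, $\mathbb 1\mathbb 1^\top$ has rank one and $\bar R$ has rank $M_*\ge2$. Hence $\Delta(\mathbb 1\mathbb 1^\top;\bar R,x(t))$ is positive, and it is continuous in $t$. At least two thirds of the nodes are paired, so $\delta(\theta_t)\ge ca$ for each fixed $Q$.

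This section uses only two polynomials $Q$. Taking $a=C\delta$ thus ensures $\delta(\theta_t)\ge\delta$ and $a\le a_*$ whenever $\delta$ is at most a constant $\delta_0>0$.

Direct substitution of (16) gives
$$
\Sigma_k=\underbrace{\begin{bmatrix}R+\bar sI&r\\ r^\top&\bar v+r^\top x(0)\end{bmatrix}}_{\Sigma_c}+\ \xi_ka\begin{bmatrix}\mathbb 1\\ \varphi(t)\end{bmatrix}\begin{bmatrix}\mathbb 1\\ \varphi(t)\end{bmatrix}^\top. \tag{17}
$$
The law of the data thus depends on $t$ only through the scalar $\varphi(t)$. The parameter itself moves at a speed bounded below:
$$
\|x(t)-x(t')\|=|t-t'|\,\|(R-tI)^{-1}x(t')\|\ge c|t-t'|. \tag{18}
$$

### B. Number of Candidates and Convergence Rate

First let $Q$ have the roots $jt_*/M_*$, $j=1,\dots,M_*$. By (15) and (17), the corresponding $M_*$ networks generate the same law. By (18), their parameters are the centers of disjoint balls of radius $c$. A list of fewer than $M_*$ vectors always misses a ball. Some ball is therefore missed with probability at least $1/M_*$, and $\eta_L(\delta)\ge c$ for $L<M_*$.

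Now let $Q(t)=t^{M_*}$, so that $|\varphi(t)-\varphi(0)|\le Ct^{M_*}$. Orient each pair by an independent fair coin, and let $\mathbb P_t$ be the resulting mixture law. Every orientation has the same $w^o$ and diversity at least $\delta$.

The Appendix shows that the Fisher information about $\varphi$ in this mixture is at most $Cn_e(\delta)$. Integrating the derivative of the density in $\varphi$ and applying Cauchy–Schwarz gives
$$
\operatorname{TV}(\mathbb P_t,\mathbb P_0)\le C\sqrt{n_e}\;t^{M_*}. \tag{19}
$$
Choose $\bar t=c(1+n_e)^{-1/(2M_*)}\le t_*$ so that (19) is at most $1/4$ on $[0,\bar t]$.

The $2L$ vectors $x(j\bar t/(2L))$, $j=1,\dots,2L$, are the centers of disjoint balls of radius $c\bar t/L$. An $L$-list misses at least half of them. Under $\mathbb P_0$, some ball is thus missed with probability at least $1/2$. Under the law belonging to its center, it is missed with probability at least $1/4$. The worst orientation has at least the average risk, so $\eta_L(\delta)\ge c\bar t^2/L^2$.

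Combining these bounds with Theorem 1 gives the main result.

**Theorem 2.** *Under Assumptions 1 and 2, there are $c,C,\delta_0>0$ such that the following hold for all $N,T\ge2$ and $0<\delta\le\delta_0$.*

*(a) If $1\le L<M_*$, then $c\le\eta_L(\delta)\le C$.*

*(b) If $L\ge M_*$, then*
$$
\frac c{L^2}\big(1+n_e(\delta)\big)^{-1/M_*}\le\eta_L(\delta)\le C\big(1+n_e(\delta)\big)^{-1/M_*}.
$$

**Remark 3.** At fixed diversity and fixed $L\ge M_*$, reaching a small worst-case MSD $\epsilon$ takes on the order of $\epsilon^{-M_*}$ samples in total. With known input variances, the usual order $\epsilon^{-1}$ suffices.

**Remark 4.** The variance recursion of [1] assumes $\sigma_{n,k}^2\|w^o\|^2\gg\sigma_{v,k}^2$. Our intervals are arbitrary, so they can enforce this condition with any prescribed finite margin. The margin affects the constants of Theorem 2, but not the list size or the exponent.

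## VI. Behavior of Individual Networks

In this section, constants may depend on the network $\theta$. We use the path (5) with $R=\bar R$ and $w=w^o$. Put
$$
\gamma_k=\frac{y(0)^\top R_ky(0)}{y(0)^\top\bar Ry(0)},\qquad D_k=R_k-\gamma_k\bar R .
$$
Note that $(R_k-\gamma\bar R)y(0)=0$ forces $\gamma=\gamma_k$. The *order* of the network is
$$
m(\theta)=\inf\{j\ge1:\ D_k\bar R^{-j}w^o\ne0\text{ for some }k\}. \tag{20}
$$
It is the first power of $t$ that appears, for some $k$, in
$$
(R_k-\gamma_ktI)x(t)-r_k=tD_ky(t)=\sum_{j\ge1}t^jD_k\bar R^{-j}w^o. \tag{21}
$$
Below we apply (11) to the pooled models with $P=1$, $G_0=\bar R$, $s_0=\frac1N\sum_l\sigma_{n,l}^2$, $G_1=R_k$ and $s_1=\sigma_{n,k}^2$.

### A. Equivalent Networks

Call two networks in $\Theta$ *equivalent* if they have the same $\Sigma_1,\dots,\Sigma_N$. By (2), these covariances and $w^o$ determine the network.

Suppose $\delta(\theta)>0$. Fix a node $k$ with $\Delta(R_k;\bar R,w^o)>0$, and let $f$ be the nonzero polynomial in (9) for $D=R_k$. By (11) with $\varepsilon=0$, an equivalent network $\theta'$ has parameter $x(t')$ for some $t'\in\mathcal I$. Its own path is $\tau\mapsto x(t'+\tau)$.

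The function
$$
\psi_{R_k}(t)=\operatorname{dist}\big(S_kx(t)-r_k,\ \mathbb Rx(t)\big)
$$
depends only on the point $x(t)$ and the shared moments. Applying (21) at $\theta'$ therefore gives $\psi_{R_k}(t'+\tau)=O(|\tau|^j)$ for every integer $j\le m(\theta')$. By (9), $f$ has a zero of multiplicity at least $m(\theta')$ at $t'$. Distinct equivalent networks have distinct $t'$, so their orders sum to at most $M_*$.

Conversely, take $Q(t)=\prod_j(t-t_j)^{m_j}$ in (16), with distinct $t_j\in[0,t_*]$ and $\sum_jm_j\le M_*$. The networks $\theta_{t_j}$ are equivalent by (17).

There are no others in their class. Indeed, by (11), an equivalent network has parameter $x(t)$ with $t<\lambda_{\min}(R)$, and $(\varphi(t)-\varphi(t_1))\mathbb 1$ must be a multiple of $x(t)$. The coordinates of $x(t)$ in the basis $e_j$ have both signs, while those of $\mathbb 1$ are positive. Hence $\varphi(t)=\varphi(t_1)$, which means $Q(t)=0$.

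At $\theta_{t_j}$, the numbers $\mathbb 1^\top\bar R^{-l}w^o$ are the Taylor coefficients of $\varphi$ at $t_j$. They vanish for $1\le l<m_j$ but not for $l=m_j$. If $m_j\ge2$, then $\gamma_k=1$ and $D_k=\xi_ka\mathbb 1\mathbb 1^\top$, so the order is $m_j$. If $m_j=1$, then at a paired node $D_ky(0)$ is a nonzero multiple of $\mathbb 1$ plus a multiple of $w^o$. It cannot vanish, so the order is one. We have proved the following.

**Theorem 3.** *Under Assumptions 1 and 2, the equivalence class of a network with positive diversity is finite, and the orders of its members sum to at most $M_*$. For every $N\ge2$, each nonempty tuple of positive integers with sum at most $M_*$ is the tuple of orders of an equivalence class of interior networks.*

### B. Local Mean-Square Performance

Let $\theta$ be interior and *identifiable*, meaning that it is alone in its equivalence class. Define
$$
\varrho(\theta')=\max_k\|\Sigma_k(\theta')-\Sigma_k(\theta)\|_F,\qquad\mathcal N_T=\{\theta'\in\Theta:\varrho(\theta')\le T^{-1/2}\}.
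$$

For the lower bound, form a network $\theta^t$ with parameter $x(t)$, covariances $R_k-\gamma_ktI$ and input variances $\sigma_{n,k}^2+\gamma_kt$. Choose its output variances to leave $\mathbb E\,d_k(i)^2$ unchanged. It belongs to $\Theta$ for small $t$. Only the cross-covariances $r_k$ change, and they change by (21).

If $\delta(\theta)$ were zero, each $D_k$ would vanish on the Krylov subspace, which contains $y(t)$. Then all the $\theta^t$ would be equivalent, contradicting identifiability. Thus $\delta(\theta)>0$, and Theorem 3 gives $m=m(\theta)\le M_*$.

By (21), $\varrho(\theta^t)\le C|t|^m$. The Kullback–Leibler divergence between the two Gaussian data laws is therefore at most $CTt^{2m}$. Take $t=cT^{-1/(2m)}$ with $c$ small. Then $\theta^t\in\mathcal N_T$, and Pinsker's inequality bounds the total variation distance by $1/2$. Since $\|x(t)-w^o\|\ge c|t|$, every estimator has MSD at least $cT^{-1/m}$ at $\theta$ or at $\theta^t$.

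For the upper bound, we first show that
$$
\max_k\psi_{R_k}(t)\ge c|t|^m\qquad\text{for small }t. \tag{22}
$$
If $m=1$, the minimum in (7) is positive at $t=0$ for some $k$, and (22) follows by continuity. If $m\ge2$, then $D_ky(0)=0$ for all $k$. We may then take $(t^\circ,\gamma^\circ)=(0,\gamma_k)$ in (8), and (22) follows from (21).

By compactness and identifiability, $\varrho(\theta')\to0$ forces $w(\theta')\to w^o$. The value $t$ in (11) then tends to zero. Combining (11) and (22) gives
$$
\|w(\theta')-w^o\|\le C\varrho(\theta')^{1/m} \tag{23}
$$
for small $\varrho(\theta')$. By boundedness, (23) extends to all of $\Theta$.

Let $\hat\Sigma_k$ be the sample second-moment matrices, and let $\hat\theta$ minimize $\max_k\|\Sigma_k(\cdot)-\hat\Sigma_k\|_F$ over $\Theta$. Under any $\theta'\in\mathcal N_T$,
$$
\varrho(\hat\theta)\le2\max_k\|\hat\Sigma_k-\Sigma_k(\theta')\|_F+T^{-1/2},
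$$
so $\mathbb E\varrho(\hat\theta)^2\le C/T$. Applying (23) to both $\hat\theta$ and $\theta'$, and then Jensen's inequality, bounds the MSD by $CT^{-1/m}$. This establishes the last result.

**Theorem 4.** *Under Assumptions 1 and 2, let $\theta$ be an identifiable interior network. Its order $m$ is at most $M_*$, and*
$$
\inf_{\hat w}\ \sup_{\theta'\in\mathcal N_T}\mathbb E_{\theta'}\|\hat w-w(\theta')\|^2\asymp T^{-1/m},
$$
*with constants depending on $\theta$. The estimate $w(\hat\theta)$ attains this rate without knowing $m$. By Theorem 3, every $m\in\{1,\dots,M_*\}$ occurs for every $N\ge2$.*

### C. Examples

*a) White regressors.* If $R_k=\sigma_{u,k}^2I$, as in the experiments of [1], the diversity is zero. An interior network of this kind is not identifiable, whatever its size or power profile.

*b) Two exact solutions.* Let $N=M=2$ and $R_2=R_1+\mathbb 1\mathbb 1^\top$, with the same noise variances at both nodes. Consider these two networks.

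| $w^o$ | $R_1$ | $\sigma_n^2$ | $\sigma_v^2$ |
|---|---|---|---|
| $(1,-2)^\top$ | $\operatorname{diag}(2,3)$ | 1 | 9 |
| $(2,-3)^\top$ | $\operatorname{diag}(1,2)$ | 2 | 1 |

Both give $S_1=\operatorname{diag}(3,4)$, $S_2=S_1+\mathbb 1\mathbb 1^\top$, $r_1=(2,-6)^\top$, $r_2=(1,-7)^\top$, and output powers 23 and 24.

*c) Markov regressors.* By (20), the order is one exactly when the vectors $R_k^{-1}w^o$ are not all parallel. This is the generic case for unrestricted covariances, but sparsity alone can produce high orders.

Let $N=2$, and let $w^o$ be supported on the first coordinate. Let $R_1^{-1}$ and $R_2^{-1}$ be tridiagonal with nonzero off-diagonal entries, and let them differ only in the $m$th diagonal entry, where $2\le m\le M$. Then $R_1^{-j}w^o=R_2^{-j}w^o$ for $j<m$, but not for $j=m$. For $j<m$ the common vector equals $\bar R^{-j}w^o$. Hence $\gamma_k=1$, and the order is $m$.

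## VII. Conclusion

For independent Gaussian data with parameters in fixed compact ranges, differences between regressor covariances only partly replace knowledge of the noise variances. At small diversity levels, the worst case requires $M_*$ candidates, and the best of them has an MSD of order $(1+n_e)^{-1/M_*}$. Both limits come from a polynomial of degree at most $M_*$ along the compensation path. Its distinct zeros bound the ambiguity, and their multiplicities bound the loss in rate. We have not optimized the constants, and we do not know whether a recursion of LMS complexity attains these rates.

## Appendix: Computation of the Fisher Information

Consider one pair of nodes with orientation $\xi=\pm1$. By (17), its data are $T$ independent Gaussian vectors $\zeta_i$ with covariance $\Sigma+\xi aH(\varphi)$, where
$$
\Sigma=\operatorname{diag}\{\Sigma_c,\Sigma_c\}\succ0,\qquad H(\varphi)=\operatorname{diag}\{gg^\top,-gg^\top\},\qquad g=\begin{bmatrix}\mathbb 1\\ \varphi\end{bmatrix}.
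$$
The parameter $\varphi$ ranges over a compact interval, and these covariances are uniformly positive definite.

If $\xi$ is revealed, the Fisher information about $\varphi$ is at most $CTa^2$. Hiding $\xi$ cannot increase it. We now improve this bound when $Ta^2\le1$.

Taylor expansion in $\alpha$ writes the log-density ratio of $\mathcal N(0,\Sigma+\alpha H(\varphi))$ to $\mathcal N(0,\Sigma)$ as
$$
\alpha\,\ell_1(\varphi;\zeta)+\alpha^2\ell_2(\alpha,\varphi;\zeta).
$$
The functions $\ell_1,\ell_2$ and their $\varphi$-derivatives are quadratic polynomials in $\zeta$ with bounded coefficients. Under $\mathcal N(0,\Sigma)$, the score $\ell_1$ has mean zero for every $\varphi$, and hence so does $\partial_\varphi\ell_1$. Under either orientation, both therefore have mean $O(a)$.

The density ratio of the mixture is $e^U\cosh V$, where
$$
\begin{aligned}
U&=\frac{a^2}2\sum_i\big[\ell_2(a,\varphi;\zeta_i)+\ell_2(-a,\varphi;\zeta_i)\big],\\
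V&=a\sum_i\ell_1(\varphi;\zeta_i)+\frac{a^2}2\sum_i\big[\ell_2(a,\varphi;\zeta_i)-\ell_2(-a,\varphi;\zeta_i)\big].
\end{aligned}
$$
Its score is $\partial_\varphi U+(\partial_\varphi V)\tanh V$.

A sum of $T$ independent centered variables with bounded fourth moments has $L^4$ norm $O(\sqrt T)$. Under either orientation, it follows that
$$
\|\partial_\varphi U\|_{L^2}\le CTa^2,\qquad \|V\|_{L^4}+\|\partial_\varphi V\|_{L^4}\le C(a\sqrt T+Ta^2).
$$
Since $|\tanh V|\le|V|$, the score has $L^2$ norm at most $CTa^2$ when $Ta^2\le1$.

The pairs are independent and $a=C\delta$. The total information is therefore at most
$$
CN\min\{Ta^2,\ T^2a^4\}\le Cn_e(\delta).
$$
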